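# Fixed Scan Lists Are Constant-Factor Optimal for Slotted Parallel Signature Search in Every Tree with Independent Inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signature search in a tree network must scan every child of every signature-holding node. Spare processors may scan deeper nodes speculatively, in any order and in response to everything seen so far. We determine the least expected completion time on $W$ processors up to a universal constant. Each scan occupies one time slot, and signatures are inherited independently with arbitrary node-dependent probabilities. More generally, two conditional independence assumptions suffice.

For every tree and every $W$, one list of the nodes is within a factor $131$ of the best adaptive randomized strategy. The list is computed in polynomial time before any file is read, and the processors simply take its first unpruned entries. The same computation predicts the optimal time within that factor.

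If fan-outs are at least two, and fan-outs and probabilities depend only on the layer, breadth-first order is within a factor $262$ for all $W$ at once. In general trees with $N$ nodes, strategies that never scan a node before its parent lose a worst-case factor $\Theta(\log N/\log\log N)$. Fixed lists lose the same worst-case factor if signatures may be arbitrarily correlated.

## I. Introduction

A *signature* is a pattern sought in a collection of files. In a hierarchical index the files form a tree, and a file without the signature rules out all files below it. Waiting for that verdict saves work but leaves processors idle. Scanning ahead of it saves time but may be wasted.

Li and Robertazzi [1] ask how much parallelism such a search should use, and how its duration can be predicted before launch. They evaluate five strategies $S_1,\dots,S_5$ on layered trees with unbounded processors. Four never speculate, and the fifth launches the entire tree. They single out the bounded processor pool as the most consequential missing feature.

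Behind that comparison lies an optimization problem: *on $W$ processors, what is the best of all strategies, and how long does it take?* A strategy may probe deep nodes first, infer the status of their ancestors, and move processors between subtrees as evidence arrives. Its state space is exponential. The depth of the signature-holding subtree is no longer a lower bound on its time.

We solve this problem up to a constant factor when every scan occupies one slot and signatures satisfy Assumptions 1 and 2 below. These assumptions include the inheritance model of [1], with a separate probability at every node. There are four contributions.

First, on every tree and for every $W$, a fixed list is within a factor $131$ of optimal. A linear program yields both the list and an a priori estimate of the optimum (Theorem 2).

Second, a fixed timetable matches any adaptive strategy in expected time and expected work simultaneously, up to constants (Theorem 1). For deadlines, such a timetable can be computed from the nodes' individual hit rates alone (Theorem 3).

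Third, we find the worst-case price of scanning top-down, and the worst-case loss of lists under arbitrary correlation. Both are $\Theta(\log N/\log\log N)$ (Theorem 4).

Fourth, on the layered trees of [1] with fan-outs at least two, the estimate becomes an explicit formula, and breadth-first order attains it up to a constant (Theorem 5).

Sections II and III cover earlier work and the model. Section IV introduces a relaxation and rounds it. Section V compares it with adaptive strategies, and Section VI proves the separations. Section VII treats layered trees, and Sections VIII and IX discuss scope and conclude.

## II. Related Work

*Signature searching.* Ying and Robertazzi [2] began the expected-time analysis of this problem, and [1] extended it. Both evaluate prescribed strategies. Table I compares the scopes.

**Table I. Scope of [1] and of this work**

| Dimension | Prior work [1] | This work |
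|---|---|---|
| Tree | layered | arbitrary |
| Inheritance probability | common to all nodes | node-dependent |
| Processors | unbounded | any $W$ |
| Strategies | five | all adaptive randomized ones |
| Scan time | early-termination mixture | one slot |
| Result | time of a given strategy | optimal time, within a constant |

*Parallel and speculative execution.* Graham [3] and Brent [4] bound parallel time by work per processor plus critical path. Lemma 1 uses their argument. Parallel backtrack search attains bounds of this form when nodes are reached only through their neighbors [5], [6]. Disjoint eager execution speculates on the most probable nodes [7], and Pankratov and Alistarh [8] analyze that rule for speculative decoding. In those two settings a single path is realized and speculation proceeds top-down.

*Search and stochastic testing.* Identifying an order ideal by sequential queries goes back to Linial and Saks [9]. Cicalese et al. [10] approximate average-case sequential search for one target in a tree. Blanchard and Geman [11] give conditions under which coarse-to-fine sequential testing is optimal. Harris, Nagarajan and Tan [12] treat batched testing that stops at the first failed component.

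Comparing fixed and adaptive policies through a linear program follows Dean, Goemans and Vondrák [13]. A constant gap is not automatic: for Bernoulli jobs on two machines, list policies can lose a logarithmic factor [14]. We know of no earlier constant-factor guarantee for the problem studied here.

*Percolation and rounding.* Lemma 5 adapts the proof by Benjamini, Pemantle and Peres [15] of Lyons' capacity estimate for percolation on trees [16]. Discarding the slow half of a distribution, as in Lemma 6, is the filtering idea of Lin and Vitter [17].

## III. System Model and Assumptions

### A. Trees and Signatures

The tree has a root $r$ and a set $V$ of $N\ge1$ other nodes, each holding a file. We write $v^-$ for the parent of $v$, and $x\preceq y$ if $x$ is $y$ or an ancestor of $y$. The subtree of $v$ includes $v$.

A node is *positive* if it holds a signature, and *negative* otherwise. The root is positive by convention, and ancestors of positive nodes are positive. Let $A_v$ be the event that $v$ is positive. Its probability $\pi(v)>0$ is the *hit rate* of $v$.

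A node is *needed* if its parent is positive. These are the nodes that $S_1$–$S_4$ scan. Their expected number is
$$T_1=\sum_{v\in V}\pi(v^-).$$

**Assumption 1 (Branching).** For every $v$, given $A_v$, the statuses inside the subtree of $v$ are independent of those outside it.

**Assumption 2 (Left–right independence).** The children of each node can be ordered so that the following holds. For every $v$, given $A_v$, the statuses to the left of $v$ are independent of those to its right. Ancestors and descendants of $v$ count as neither left nor right.

**Remark 1 (Three signature laws).** Both assumptions hold in each of these cases.

- (a) *Independent inheritance.* Each child $v$ of a positive node is positive independently with probability $p_v$.
- (b) *Independent shards.* Leaves are positive independently, and a non-root internal node is positive exactly when some leaf below it is.
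- (c) *One signature.* One leaf is drawn from an arbitrary distribution, and only it and its ancestors are positive.

In (a) and (b), given $A_v$, the three regions depend on disjoint sets of independent variables. In (c), everything to the left and right of a positive node is negative.

### B. Search-Time Model

In each slot a *strategy* scans a nonempty set of unscanned nodes. It learns their statuses when the slot ends. Its choice may depend on the signature law, on all earlier outcomes and on independent coins. Any node may be scanned at any time.

The search ends after $T$ slots, when all needed nodes have been scanned. This moment is observable: it is the first at which all children of the root and of every scanned positive node have been scanned.

Let $Q$ be the total number of scans, so that $\mathbb E Q\ge T_1$. On $W$ processors each slot holds at most $W$ scans, so $Q\le WT$. We write $T^*(W)$ for the least possible $\mathbb ET$ on $W$ processors.

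### C. Lists and Trigger Maps

A *list* is a fixed ordering of $V$. In each slot the processors scan the first $W$ remaining entries, or all of them if fewer remain. These entries are then removed, together with all descendants of those found negative.

A *trigger map* assigns to each $v\in V$ a proper ancestor $a(v)$. Its *ranks* are $d(r)=0$ and $d(v)=d(a(v))+1$. Put
$$D(a)=\max\{d(v):v\text{ needed}\},\qquad C(a)=\sum_{v\in V}\pi(a(v)).$$
The *timetable* of $a$ scans, in slot $t$, the nodes of rank $t$ whose trigger is positive.

**Lemma 1.** For any signature law:

(i) The timetable of $a$ takes $D(a)$ slots and makes at most $C(a)$ scans in expectation.

(ii) On $W$ processors, any list sorted by rank has $\mathbb ET\le \mathbb ED(a)+C(a)/W$.

*Proof.* (i) Positive nodes of $V$ and needed nodes have positive triggers. By induction each is scanned in the slot given by its rank. In particular, every positive trigger is known in time. Node $v$ is scanned only on the event $A_{a(v)}$.

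(ii) Before completion, let $k$ be the rank of the first remaining entry. Needed nodes are never pruned, so $k\le D(a)$.

If $v$ remains and has rank $k$, then $a(v)$ is the root or has left the list. It was neither pruned nor found negative, since $v$ remains. Hence it is positive.

Each slot therefore either scans $W$ nodes with positive triggers or exhausts rank $k$. The latter happens at most $D(a)$ times. The expected number of nodes with positive triggers is $C(a)$. ∎

## IV. A Fractional Relaxation

### A. Gates and Plans

We mark the places where the hit rate halves. The root is a *gate*. Working downward, let $g(v)$ be the deepest gate $\preceq v$, and declare $v\in V$ a gate if $\pi(v)\le\pi(g(v^-))/2$. Then
$$\pi(v)>\tfrac12\pi(g(v))\ \text{ for all }v,\qquad \pi(y)\le\tfrac12\pi(x)\ \text{ for gates }x\prec y. \tag{1}$$

The gates form a tree under $\prec$. An *arc* is a pair $(x,y)$ of gates with $x\prec y$. It is *short* if $x=g(y^-)$ and *long* otherwise.

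**Definition 1 (Plan).** A plan consists of:

- a capacity $z(x,y)\ge0$ on each long arc;
- for each gate $u$, a unit flow $f_u$ from $r$ to $u$ along arcs, with $f_u\le z$ on long arcs and $f_r=0$.

Short arcs are unconstrained, and different flows do not compete for capacity. Define
$$h_u=\sum_e f_u(e),\qquad \|z\|=\sum_{(x,y)\text{ long}}\pi(x)z(x,y),\qquad \Lambda(h)=\mathbb E\max\{h_u:u\text{ a positive gate}\}.$$

Thus $h_u$ is the mean number of arcs used to reach $u$. Our estimate of the optimal time is
$$\Phi(W)=\min_{\text{plans}}\Bigl\{1+2\Lambda(h)+\frac{2T_1+4\|z\|}{W}\Bigr\}. \tag{2}$$

### B. Rounding a Plan

**Lemma 2.** From any plan one can compute, in polynomial time, a trigger map with
$$C(a)\le2T_1+4\|z\|,\qquad d(v)\le1+2h_{g(v^-)}\quad(v\in V).$$
In particular, $\mathbb ED(a)\le1+2\Lambda(h)$.

*Proof.* *Selection.* Set $z=0$ on short arcs. Fix a gate $x$, and give each gate $y\succ x$ the weight
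$$w_x(y)=\sum_{x'\preceq x}z(x',y).$$
Process these gates from the bottom up. Put
$$\kappa(y)=w_x(y)+\max\{\kappa(y'):y'\text{ an unselected child of }y\text{ in the gate tree}\},$$
with $\max\emptyset=0$, and select $y$ if $\kappa(y)\ge1/2$. Let $Y_x$ be the selected set.

Any downward chain of consecutive unselected gates has weight less than $1/2$. Each selected gate heads a chain of weight at least $1/2$ whose other members are unselected. The latter chains are disjoint, because an unselected gate can belong only to the chain of its nearest selected ancestor. Hence $|Y_x|\le2\sum_y w_x(y)$.

*Cost.* Form a directed graph on all nodes. It has a link $g(v^-)\to v$ for every $v\in V$, and a link $x\to y$ for every gate $x$ and $y\in Y_x$. Price each link at the hit rate of its tail.

By (1), links of the first kind cost at most $2T_1$. Those of the second kind cost at most
$$2\sum_{(x',y)}z(x',y)\sum_{\text{gates }x:\ x'\preceq x\prec y}\pi(x)\le4\|z\|.$$
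Let $d(v)$ be the distance from $r$ to $v$ in this graph. Let $a(v)$ be the deepest in-neighbor of $v$ at distance $d(v)-1$. This trigger map has ranks $d$, and $C(a)$ is at most the total price.

*Ranks.* Fix a gate $u\ne r$. Starting from $x_0=r$, let $x_{i+1}$ be the deepest gate $\preceq u$ to which $x_i$ has a link. Every short arc is a link, so $x_k=u$ for some $k\ge d(u)$. The sets
$$I_i=\{\text{gates }y:x_i\prec y\preceq x_{i+1}\},\qquad 0\le i<k,$$
are disjoint.

Decompose $f_u$ into a probability distribution on paths from $r$ to $u$. A path that avoids $I_i$ uses an arc $(x',y)$ with $x'\preceq x_i$ and $x_{i+1}\prec y\preceq u$. All such arcs are long, and their total capacity is
$$\sum_{x_{i+1}\prec y\preceq u}w_{x_i}(y)<\tfrac12,$$
because this chain contains no member of $Y_{x_i}$.

The random path therefore visits each $I_i$ with probability at least $1/2$. This gives $h_u\ge k/2$, so $d(u)\le2h_u$.

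Finally, $d(v)\le d(g(v^-))+1$ for all $v\in V$, and $g(v^-)$ is positive whenever $v$ is needed. ∎

### C. Cost of the Analysis

Let $F(U)$ be the probability that some node of the set $U$ is positive. For claims about computing (2), we assume that $F(U)$ is rational and computable in polynomial time. This holds for the laws of Remark 1 with rational parameters, by one pass over the tree.

For any ordering $u_1,u_2,\dots$ of the gates,
$$\Lambda(h)\ge\sum_i h_{u_i}\bigl[F(\{u_1,\dots,u_i\})-F(\{u_1,\dots,u_{i-1}\})\bigr].$$
Indeed, the right side is the mean of $h$ at the first positive gate in the ordering. Equality holds when the gates are sorted by decreasing $h$.

Thus (2) is a linear program with polynomially many variables, and sorting separates its exponentially many constraints. We may restrict to $z\le1$ and $\Lambda\le N$. A bounded rational linear program with constraints of polynomial size and a polynomial-time separation oracle is solvable in polynomial time [18].

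## V. Adaptive Strategies

We now extract a plan from an arbitrary strategy. One difficulty is that a single scan can give information about many nodes. Another is that the search waits for its slowest branch.

### A. What a Scan Can Reveal

Fix a strategy. A gate $y\ne r$ is *exposed at time $t$* if the nodes of its subtree scanned in the first $t$ slots satisfy one of two conditions:

- one of them is positive; or
- their hit rates sum to more than $\pi(y)/2$.

The root is exposed from time $0$. Once exposed, a gate stays exposed.

A scan of $b$ in slot $t$ has *anchor* $c$ if $c$ is the highest gate $\preceq b$ that is not exposed at time $t-1$. Some scans have no anchor. Let $E_{b,c}$ be the event that $b$ is scanned with anchor $c$. Then
$$\sum_{b,c}\mathbb P(E_{b,c})\le\mathbb EQ. \tag{3}$$

**Lemma 3.** Under Assumption 1, let $B\subseteq A_c$ be an event determined by the statuses in the subtree of $c$. Then
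$$\mathbb P(E_{b,c}\cap B)\le\frac{2\,\mathbb P(E_{b,c})\,\mathbb P(B)}{\pi(c)}.$$

*Proof.* Fix the coins. Then $E_{b,c}$ is a disjoint union of histories after which $b$ is about to be scanned and $c$ is unexposed.

Each such history is an event $O\cap Z$. Here $O$ prescribes some statuses outside the subtree of $c$. The event $Z$ says that certain nodes inside it, with total hit rate at most $\pi(c)/2$, are negative.

A union bound gives $\mathbb P(Z\mid A_c)\ge1/2$. By Assumption 1,
$$\mathbb P(O\cap Z)\ge\tfrac12\mathbb P(O\cap A_c),\qquad \mathbb P(O\cap Z\cap B)\le\mathbb P(O\cap A_c)\frac{\mathbb P(B)}{\pi(c)}.$$
Combine these, sum over histories, and average over the coins. ∎

**Lemma 4.** Under Assumption 1, there are capacities $z_0$ with $\|z_0\|\le14\,\mathbb EQ$ that have the following property. For each gate $u\ne r$ one can define, on $A_u$, a random path $R_u$ from $r$ to $u$ with at most $2T$ arcs, such that
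$$\mathbb P(e\in R_u\mid A_u)\le z_0(e)\quad\text{for every long arc }e.$$

*Proof.* *Witnesses.* Suppose a gate $y\ne r$ is first exposed at time $t_y$, and put $t_r=0$. Choose a *witness* for $y$ among the nodes of its subtree scanned by then. Take a positive one if there is one. Otherwise draw one with probability proportional to $\pi$, using fresh randomness. In the second case, given all statuses and the whole run, node $b$ is drawn with probability at most $2\pi(b)/\pi(y)$.

Gate $y$ was unexposed just before its witness was scanned. So the witness has an anchor $c_y\preceq y$, and $c_y\ne r$. At that moment $c_y$ was unexposed, while the preceding gate $y'=g(c_y^-)$ was exposed. Consequently
$$t_{y'}<t_y,\qquad c_y\text{ is not exposed at time }t_{y'}. \tag{4}$$

*Paths.* On $A_u$ the node $u$ is needed, so $t_u\le T$. Put $y_0=u$ and $y_{i+1}=g(c_{y_i}^-)$, stopping at the root. By (4) there are at most $T$ steps.

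Each step contributes the short arc $(y_{i+1},c_{y_i})$. If $c_{y_i}\ne y_i$, it also contributes the arc $(c_{y_i},y_i)$. These arcs form $R_u$.

*Capacities.* Suppose $R_u$ contains the long arc $(c,y)$. Then $y=y_i$ for some $i$, and $E_{b,c}$ occurs for the witness $b\succeq y$ of $y$. We bound the probability of this for each $b$, in two cases.

If $b$ was drawn at random, Lemma 3 with $B=A_u$ bounds the probability, conditional on $A_u$, by
$$\frac{2\,\mathbb P(E_{b,c})}{\pi(c)}\cdot\frac{2\pi(b)}{\pi(y)}. \tag{5}$$

Now suppose $b$ is positive. If $y=g(b)$, put $\theta(b,y)=1$. Otherwise let $y^+$ be the first gate below $y$ on the way to $b$, and put $\theta(b,y)=\pi(b)/\pi(y^+)$.

When $y^+$ is defined, $u$ lies outside its subtree. This is clear if $i=0$. If $i\ge1$, the first gate below $y$ on the way to $u$ is $c_{y_{i-1}}$. By (4) it is unexposed at time $t_y$, whereas the positive scan of $b$ has exposed $y^+$ by then. So the two gates differ.

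For every $b$ that can occur in this case we therefore have
$$\mathbb P(A_b\cap A_u)\le\theta(b,y)\,\pi(u).$$
This is trivial if $y=g(b)$, and follows from Assumption 1 at $y^+$ otherwise. Lemma 3 with $B=A_b\cap A_u$ now bounds the conditional probability by
$$\frac{2\,\mathbb P(E_{b,c})}{\pi(c)}\,\theta(b,y). \tag{6}$$

Neither (5) nor (6) depends on $u$. We may thus take
$$z_0(c,y)=\frac2{\pi(c)}\sum_{b\succeq y}\mathbb P(E_{b,c})\Bigl[\theta(b,y)+\frac{2\pi(b)}{\pi(y)}\Bigr].$$
Summing over gates $y\preceq b$ and using (1) gives $\sum_y\pi(b)/\pi(y)\le2$ and $\sum_y\theta(b,y)\le3$. With (3), we obtain $\|z_0\|\le2(3+4)\,\mathbb EQ$. ∎

### B. From Single Nodes to the Whole Tree

Lemma 4 controls each gate conditionally on its being positive. To control the maximum over positive gates, we use a maximal inequality.

**Lemma 5.** Under Assumption 2, for every event $G$ and every $\alpha>0$,
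$$\mathbb P\bigl(\text{some positive }v\text{ has }\mathbb P(G\mid A_v)\ge\alpha\bigr)\le\frac{2\,\mathbb P(G)}{\alpha^2}.$$

*Proof.* Let $v_1,\dots,v_k$ be the $\preceq$-minimal nodes with $\mathbb P(G\mid A_v)\ge\alpha$, listed from left to right. Let $\nu_i$ be the probability that $v_i$ is the first positive one. The probability to be bounded is $\rho=\sum_i\nu_i$.

Splitting $A_{v_j}$ according to the first positive node, and using Assumption 2, gives
$$\sum_{i\le j}\nu_i\,\mathbb P(A_{v_j}\mid A_{v_i})=\pi(v_j).$$
Put $X=\sum_i\nu_i\mathbf 1_{A_{v_i}}/\pi(v_i)$. Then $\mathbb E[X\mathbf 1_G]\ge\alpha\rho$, and
$$\mathbb EX^2\le2\sum_j\frac{\nu_j}{\pi(v_j)}\sum_{i\le j}\nu_i\,\mathbb P(A_{v_j}\mid A_{v_i})=2\rho.$$
Cauchy–Schwarz yields $\alpha^2\rho^2\le2\rho\,\mathbb P(G)$. ∎

**Lemma 6.** Under Assumption 1, every strategy yields a plan with $\|z\|\le28\,\mathbb EQ$ and
$$h_u\le2\sum_{t\ge0}\bigl(2\,\mathbb P(T>t\mid A_u)-1\bigr)_+\quad\text{for every gate }u. \tag{7}$$
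If Assumption 2 also holds, then $\Lambda(h)\le8\,\mathbb ET$.

*Proof.* For each gate $u\ne r$ we keep the faster half of the runs on $A_u$. Let $\eta_u(T)\in[0,1]$ equal $1$ below a conditional median of $T$ and $0$ above it. Choose its value at the median so that $\mathbb E[\eta_u\mid A_u]=1/2$. Then
$$\mathbb E[\eta_u\mathbf 1_{\{T>t\}}\mid A_u]=\bigl(\mathbb P(T>t\mid A_u)-\tfrac12\bigr)_+.$$

Define $f_u(e)=2\,\mathbb E[\eta_u\mathbf 1_{\{e\in R_u\}}\mid A_u]$. This is a convex combination of paths, hence a unit flow, and it respects the capacities $z=2z_0$. Moreover $h_u\le4\,\mathbb E[\eta_uT\mid A_u]$, which is (7).

Under Assumption 2, apply Lemma 5 with $G=\{T>t\}$ and $\alpha=(1+\xi)/2$:
$$\mathbb E\max_{u\text{ positive}}\bigl(2\,\mathbb P(T>t\mid A_u)-1\bigr)_+\le\int_0^1\frac{8\,\mathbb P(T>t)}{(1+\xi)^2}\,d\xi=4\,\mathbb P(T>t).$$
Summing over $t$ gives $\Lambda(h)\le8\,\mathbb ET$. ∎

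### C. Total Expected Search Times

**Theorem 1 (Time and work).** Under Assumptions 1 and 2, for every strategy on every tree there is a trigger map with
$$\mathbb ED(a)\le17\,\mathbb ET,\qquad C(a)\le114\,\mathbb EQ.$$

*Proof.* Round the plan of Lemma 6 by Lemma 2. Since $T\ge1$ and $T_1\le\mathbb EQ$,
$$1+2\Lambda(h)\le17\,\mathbb ET,\qquad 2T_1+4\|z\|\le114\,\mathbb EQ. \tag{8}$$
∎

**Theorem 2 (Bounded pool).** Under Assumptions 1 and 2, for every tree and every $W\ge1$ there is a list with
$$\frac{\Phi(W)}{131}\le T^*(W)\le\mathbb ET_{\rm list}\le\Phi(W).$$
With the input convention of Section IV-C, the list and $\Phi(W)$ are computable in polynomial time.

*Proof.* Solve (2), round by Lemma 2, and sort the nodes by rank. Lemma 1(ii) gives $\mathbb ET_{\rm list}\le\Phi(W)$. For any strategy on $W$ processors, (8) gives
$$\Phi(W)\le17\,\mathbb ET+114\,\mathbb EQ/W\le131\,\mathbb ET.$$
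∎

**Corollary 1 (Rented processors).** Keep the hypotheses and input convention of Theorem 2, but let processors be unlimited and let each scan have a rational price $\lambda\ge0$. A timetable that minimizes $\mathbb ET+\lambda\,\mathbb EQ$ within a factor $114$ over all strategies is computable in polynomial time.

*Proof.* Replace $1/W$ by $\lambda$ in (2). Then use Lemma 2, Lemma 1(i) and (8). ∎

**Theorem 3 (Deadlines).** From the tree, rational hit rates and an integer $\tau\ge1$ alone, one can compute in polynomial time a trigger map with these properties.

(i) Under every signature law with these hit rates, its timetable always finishes within $4\tau+1$ slots and makes at most $C(a)$ scans in expectation.

(ii) Take any such law that satisfies Assumption 1. Every strategy with $\mathbb P(T\le\tau\mid A_v)\ge1/2$ for all $v$ has $\mathbb EQ\ge C(a)/114$.

*Proof.* Minimize $\|z\|$ over plans with $h_u\le2\tau$ for all $u$. This linear program has polynomial size and involves only the hit rates. It is feasible, using the arcs $(r,u)$.

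Rounding by Lemma 2 and applying Lemma 1(i) gives (i). In (ii), the terms of (7) with $t\ge\tau$ vanish, so the plan of Lemma 6 is feasible. Hence $C(a)\le2T_1+112\,\mathbb EQ\le114\,\mathbb EQ$. ∎

## VI. Limits of Top-Down Search and of Lists

Call a strategy *top-down* if it scans a node only when its parent is the root, has been scanned, or is scanned in the same slot. All of $S_1,\dots,S_5$ are top-down. So are breadth-first and most-probable-first speculation, with ties broken toward ancestors. The next result shows that no such rule can replace the list of Theorem 2, and that some independence is necessary.

**Theorem 4.** Let $\gamma(N)=\log N/\log\log N$, for $N$ large.

(i) For every tree, signature law and $W$, some top-down list has $\mathbb ET=O(\gamma(N))\,T^*(W)$.

(ii) There are arbitrarily large instances with independent inheritance in which $T^*(W)\le8$, but every adaptive top-down strategy has $\mathbb ET=\Omega(\gamma(N))$.

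(iii) There are arbitrarily large instances with correlated signatures in which $T^*(W)\le2$, but every list has $\mathbb ET=\Omega(\gamma(N))$.

*Proof.* (i) Put $\beta=2+\sqrt{\log N}$ and $J=\lceil\log_\beta N\rceil$. Give $v$ the level $\min\{J,\lfloor\log_\beta(1/\pi(v))\rfloor\}$. Let $a(v)$ be the highest ancestor of $v$ that has the same level as $v^-$.

Then $\pi(a(v))\le\beta\pi(v^-)+1/N$, so $C(a)\le\beta T_1+1$. The rank of $v$ is the number of distinct levels among its proper ancestors. It is at most $J+1$ and does not decrease down the tree.

Sorting by rank and then by depth gives a top-down list. By Lemma 1, its expected time is at most
$$J+2+\beta T_1/W\le(J+2+\beta)\,T^*(W).$$

(ii) Let $L=2^m$ and $W=mL$. Attach to the root $2L$ independent paths of $L$ nodes each, so $N=2L^2$. The $j$th node of each path has hit rate $1/j$.

Trigger a node by the root if its index is a power of two. Otherwise trigger it by the node at the preceding power of two. All ranks are at most $2$, and each path contributes at most $2m+1\le3m$ to $C(a)$. Lemma 1 gives $T^*(W)\le8$.

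Now take a top-down strategy with $\mathbb ET=\mu$. Call a path *slow* if, given that its last node is positive, $T>16\mu$ has probability at least $1/2$. If there are $k$ slow paths, Lemma 5 and Markov's inequality give $1-(1-1/L)^k\le1/2$. Hence $k\le L$, and at least $L$ paths are not slow.

Fix one of these paths. Also fix the coins and all statuses off the path. Consider the run in which the whole path is positive. Let it last $T'$ slots, and let $x_i$ be the length of the prefix of the path scanned after slot $i$. Thus $x_0=0$ and $x_{T'}=L$.

The actual run makes the same choice in slot $i$ whenever the first $x_{i-1}$ nodes of the path are positive. That event has probability at least $1/(x_{i-1}+1)$. So the expected number of scans on this path is at least
$$\sum_{i=1}^{T'}\Bigl(\frac{x_i+1}{x_{i-1}+1}-1\Bigr)\ge L^{1/T'}-1,$$
since the ratios are at least $1$ and have product $L+1$.

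The path is not slow, so $T'\le16\mu$ with probability at least $1/2$. Summing over $L$ such paths gives
$$mL\mu\ge\mathbb EQ\ge\tfrac L2\bigl(2^{m/(16\mu)}-1\bigr).$$
Hence $\mu=\Omega(m/\log m)$.

(iii) Take a complete binary tree of height $m$, and attach $m$ extra leaves to its root. The statuses of the extra leaves are independent fair bits. The positive nodes of the binary tree form the path spelled by those bits. Let $W=2m$.

An adaptive strategy reads the bits in one slot. It scans the other $2m$ needed nodes in the next.

For a list, the extra leaves prune nothing, so its choices depend only on outcomes in the binary tree. In each slot these outcomes are determined by the deepest positive node scanned there, if any. There are thus at most $(W+1)^t$ outcome sequences in $t$ slots.

At completion the sequence identifies the positive leaf of the binary tree. Hence $\mathbb P(T\le t)\le(2m+1)^t2^{-m}$, and $\mathbb ET=\Omega(m/\log m)$. ∎

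## VII. Applying the Analysis

### A. Layered Trees

Consider a tree of height $H$ in which every node of layer $i-1$ has $n_i\ge2$ children. Signatures are inherited independently, with probability $p_i>0$ in layer $i$. Put
$$N_i=n_1\cdots n_i,\qquad \pi_i=p_1\cdots p_i,$$
with $\pi_0=1$. Let $\sigma_i$ be the probability that layer $i$ contains a positive node. Define
$$\Psi(W)=\min_{0=i_0<i_1<\dots<i_k=H}\ \sum_{j=0}^{k-1}\Bigl(\sigma_{i_j}+\frac{\pi_{i_j}N_{i_{j+1}}}{W}\Bigr), \tag{9}$$
where $k$ is free. This is a shortest-path problem on $H+1$ vertices, solvable in $O(H^2)$ arithmetic operations.

**Theorem 5.** On these trees, for every $W$, any list sorted by layer satisfies
$$\frac{\Psi(W)}{131}\le T^*(W)\le\mathbb ET_{\rm list}\le2\Psi(W).$$
Thus one list, chosen without knowing $W$ or the $p_i$, is within a factor $262$ of optimal.

*Proof.* For the upper bound, take an optimal sequence in (9). Trigger each node in layers $i_j+1,\dots,i_{j+1}$ by its ancestor in layer $i_j$. There are at most $2N_{i_{j+1}}$ such nodes, and $\mathbb ED(a)=\sum_{j<k}\sigma_{i_j}$. A list sorted by layer is sorted by rank, so Lemma 1 applies.

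For the lower bound, it suffices by Theorem 2 to show $\Psi\le\Phi$. Program (2) is convex and invariant under the automorphisms of the tree. Averaging therefore gives an invariant optimal plan.

The rounding of Lemma 2 commutes with automorphisms. It yields a trigger map with $\mathbb ED(a)+C(a)/W\le\Phi$, in which the rank and the trigger layer depend only on the layer.

Let $\ell_j$ be the deepest layer of rank at most $j$, and consider any $j$ with $\ell_{j+1}>\ell_j$.

- Layer $\ell_{j+1}$ has rank $j+1$, so its trigger layer is at most $\ell_j$. It contributes at least $\pi_{\ell_j}N_{\ell_{j+1}}$ to $C(a)$.
- Layer $\ell_j+1$ has rank greater than $j$, so $\mathbb P(D(a)>j)\ge\sigma_{\ell_j}$.

The distinct values of $\ell_j$ therefore form a sequence in (9) of value at most $\Phi$. ∎

### B. A Design Example

Fix $n_i=n$ and $p_i=p<1$ with $np>1$, and let $W=\lceil(np)^H\rceil$. This has the order of the expected peak concurrency of the layer-parallel strategy $S_2$, which takes $\Theta(H)$ expected slots. Constants in this example depend on $n$ and $p$.

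Put $\delta=\log_n(1/p)\in(0,1)$ and $q_j=H-i_j$. The work term of step $j$ in (9) lies between $\frac12n^{\delta q_j-q_{j+1}}$ and $n^{\delta q_j-q_{j+1}}$. Choosing $q_{j+1}=\lfloor\delta q_j\rfloor$ gives $\Psi=O(\log H)$.

Conversely, a sequence of value $O(\log H)$ has $q_{j+1}\ge\delta q_j-O(\log\log H)$. It therefore has $\Omega(\log H)$ steps. Each step costs at least the survival probability of the branching process, which is positive.

Hence $T^*(W)=\Theta(\log H)$ in the slotted model, and the breadth-first list attains this order.

## VIII. Discussion

### A. Bounds and Their Ranges

In the terminology of [1], our performance estimates carry the label *bound*. None uses a plug-in or central-limit step. The numerical constants are not optimized, and are too large for (2) or (9) to be read as a precise forecast. The results transfer to three neighboring settings.

*Full scans in continuous time.* Suppose every scan lasts exactly $s$, is not interrupted, and reports at its end. Rounding all start times down to multiples of $s$ preserves both the processor bound and the availability of information. So slots lose no generality in this case.

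*Early termination with barriers.* In the mixture model of [1], a positive scan stops at an independent uniform time in $[0,s]$. Consider strategies that dispatch at most $W$ scans and wait for all of them. The observed stopping times act as coins. Each batch lasts at most $s$, and at least $s/2$ in conditional expectation. Theorem 2 therefore holds against these strategies with factor $262$.

*Searching only for shards.* Under laws (b) and (c), one might stop once every leaf is scanned or has a scanned negative ancestor. Every positive gate is still exposed by then, so Lemma 4 is unchanged. Each needed node that is negative or a leaf forces a scan in its own subtree. If all internal nodes have at least two children, this gives $T_1\le2\,\mathbb EQ$. The list is then within a factor $133$ of optimal for this weaker goal as well.

### B. Limitations and Extensions

Files have equal length and dispatch is free. The lower bounds do not cover strategies that react to an early hit in the middle of a slot.

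They also do not cover the known-count condition of [1], which generally violates Assumption 1. Lemma 1 and Theorem 3(i) still apply there.

On a general tree the list of Theorem 2 depends on $W$. We do not determine the best constant in that theorem, or whether Assumption 2 can be removed from it.

## IX. Conclusion

For slotted signature search with independent inheritance, adaptivity beyond simple pruning is worth at most a constant factor, on every tree and for every processor count. One linear program estimates the optimal time and supplies a list that attains the estimate. On layered trees with fan-outs at least two and layer-dependent probabilities, breadth-first order suffices. On general trees, scanning some nodes ahead of their ancestors is essential.
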